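# Momentum-Based Power Methods That Match Every Spectral Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum accelerates the power method, but the right momentum coefficient depends on an unknown eigenvalue. The delayed momentum power method of Rabbani, Jain, Rajkumar and Huang estimates that eigenvalue in an unaccelerated warm-up, and then matches an oracle that runs the momentum iteration with the best coefficient. We remove the warm-up and compete with a much stronger oracle. It is told every eigenvalue with its multiplicity, and it may run any adaptive randomized algorithm based on matrix–vector products. Our method uses no spectral information and stores a constant number of vectors. For every positive semidefinite Hermitian spectrum with a simple top eigenvalue, and every accuracy $\epsilon\le1/4$, it needs at most an absolute constant times as many products as this oracle. No logarithmic factor is lost, and the dimension need not be large. The main step is a lower bound that determines, up to a constant, the query complexity of each individual spectrum. We also prove versions for oracles restricted to real matrices.

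## 1 Introduction

Let $A$ be a $d\times d$ positive semidefinite (PSD) matrix with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, and put $\Delta=\lambda_1-\lambda_2$. We want a unit vector $y$ with $\sin^2\theta(y,v_1)\le\epsilon$, where $v_1$ is the dominant eigenvector. Up to logarithms, the power method needs $\lambda_1/\Delta$ products with $A$. The power method with momentum, Power+M (De Sa et al., 2018), needs $\sqrt{\lambda_1/\Delta}$ if its coefficient $\beta$ is close to $\lambda_2^2/4$.

Rabbani et al. (2021) proposed the delayed momentum power method, DMPower, which learns $\beta$ by inexact deflation. Their main theorem assumes $1\ge\lambda_1>\lambda_2>\lambda_3$. It gives $\mathcal O(\Delta^{-1/2}\log(1/\epsilon))$ momentum steps after a warm-up of
$$\widetilde{\mathcal O}\Big(\frac1{\lambda_1-\lambda_2}+\frac{\lambda_2}{\lambda_2-\lambda_3}\Big)$$
steps. The total bound is therefore unaccelerated, and it degrades when the second gap closes. Its benchmark is also limited, since Power+M makes use of only one eigenvalue.

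**Competing with Perfect Spectral Knowledge.** An algorithm that knows the whole spectrum can deflate outliers, exploit clusters, use blocks and react to every answer it receives. We show that all of this saves at most a constant factor. For the list $\Lambda=(\lambda_1,\dots,\lambda_d)$, define
$$D(\Lambda,\epsilon)=\min\Big\{\deg p:\ p\in\mathbb R[x],\ p(\lambda_1)=1,\ \sum_{i\ge2}p(\lambda_i)^2\le\epsilon\Big\}.$$

**Theorem 1 (Informal).** *Let $\epsilon\le1/4$. The probed momentum power method, PMPower, stores $\mathcal O(1)$ vectors, uses no spectral information, and finds an $\epsilon$-close estimate of $v_1$ with $\mathcal O(D(\Lambda,\epsilon))$ products. Every adaptive randomized algorithm that does this for the Hermitian matrices with spectrum $\Lambda$ needs at least $D(\Lambda,\epsilon)/20$ products, even if it was designed for that one spectrum.*

Section 4 gives the full statements.

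**Summary of Contributions.**

1. We replace the guarantee of DMPower by optimality against every algorithm with perfect spectral knowledge (Theorem 4). There is no warm-up term and no second-gap assumption.
2. We prove the lower bound behind this (Theorem 3). To our knowledge, no published bound characterizes adaptive algorithms on an arbitrary prescribed spectrum.
3. With more phases, PMPower attains the Chebyshev bound of unrestarted Lanczos with leading constant one, still with $\mathcal O(1)$ vectors (Theorem 2(b)).

We work in exact arithmetic and do not treat streaming. PMPower runs in real arithmetic on real inputs. If the oracle only has to handle real matrices, we need one of two conditions: each non-dominant eigenvalue is repeated, or the oracle knows the eigenvalues but not their multiplicities.

## 2 Related Works

**Momentum-Based Power Methods.** Besides the two papers above, Austin, Pollock and Zhu (2024) analyze a method that updates $\beta$ from observed residuals. Aguié, Even and Massoulié (2026) prove acceleration under noise when $\beta$ is well chosen, and propose a heuristic for tuning it. The reference point in these works is the best fixed $\beta$.

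**Lanczos and Chebyshev Methods.** Lanczos already achieves the square-root rate without spectral information, and its error is controlled by polynomials that are small on the spectrum (Saad, 1980; Kuczyński and Woźniakowski, 1992). Running the recurrence twice reduces storage to a few vectors and doubles the cost. Casulli, Kressner and Shao (2026) instead compress the basis with little effect on convergence. Our final step is two-pass Lanczos, and Theorem 2(a) follows the classical analysis. Alternating spectral estimation with Chebyshev steps goes back to Manteuffel (1978) and Saad (1984). Our additions are the global bound of Theorem 2(b) and the comparison with all algorithms.

**Query Lower Bounds.** Simchowitz, El Alaoui and Recht (2018) prove an $\Omega(\log d/\sqrt{\mathrm{gap}})$ bound for deformed Wigner matrices, when $d$ is polynomially large in the inverse gap. Braverman et al. (2020) prove an $\Omega(d)$ bound from Wishart matrices. Each concerns one ensemble.

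Chewi et al. (2023) simulate $T$ adaptive products by a block Krylov method with about $T^2$ products, provided $T^2<d$. Bakshi and Narayanan (2023) apply this to low-rank approximation. Closest in spirit to our result, Dereziński, Epperly and Meyer (2026) turn polynomial inapproximability on a set into lower bounds for spectral sums and linear systems. They choose the multiplicities and need $d\gtrsim T^6$. In Theorem 3, the dimension and the multiplicities are prescribed and known to the algorithm.

**The Polynomial Method.** Extracting a low-degree polynomial from a query algorithm is a standard strategy (Nisan and Szegedy, 1994; Beals et al., 2001). Lemma 7 is a continuous form of the fact that $T$-wise indistinguishable distributions fool decision trees of depth $T$. We also use the Wishart moment generating function (Muirhead, 1982) and weighted Fekete points (Saff and Totik, 1997).

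## 3 Accelerated Momentum-Based Power Methods via Probing

**Problem Setup.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $d\ge3$. The matrix $A\in\mathbb F^{d\times d}$ is Hermitian PSD with $\lambda_1>\lambda_2>0$ and orthonormal eigenvectors $v_1,\dots,v_d$. For a unit vector $y$, put $\sin^2\theta(y,v_1)=1-|v_1^*y|^2$. Let $S$ be the set of distinct values among $\lambda_2,\dots,\lambda_d$, and let $\mu_x$ be the multiplicity of $x\in S$. We write
$$\gamma=\operatorname{arccosh}(2\lambda_1/\lambda_2-1)=2\operatorname{artanh}\sqrt{\Delta/\lambda_1}\ \ge\ 2\sqrt{\Delta/\lambda_1}.$$

**Spectral Oracles.** A *$T$-product algorithm* chooses $T$ vectors in turn, receives the product of $A$ with each, and returns a unit vector. Each choice is a Borel function of the earlier answers and a random seed. Time and memory are unrestricted. The algorithm *succeeds* if $\sin^2\theta(y,v_1)\le\epsilon$ with probability at least $2/3$.

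- $Q_{\mathbb F}(\Lambda,\epsilon)$ is the least $T$ for which some algorithm succeeds on every Hermitian matrix over $\mathbb F$ with eigenvalue list exactly $\Lambda$.
- $Q_{\mathbb R}^{\rm set}(\Lambda,\epsilon)$ is the least $T$ for which some algorithm succeeds on every real symmetric $d\times d$ matrix with simple top eigenvalue $\lambda_1$ and all other eigenvalues in $S$.

In both definitions the algorithm may depend on $\Lambda$ and $\epsilon$.

**Approach for Selecting $\beta$.** The second Ritz value of a Krylov space never exceeds $\lambda_2$, so it always gives a safe momentum coefficient. It may be inaccurate, but we do not wait for it to converge. If it is too small, momentum exposes the eigenvalues that were missed, and a later probe raises the estimate.

### 3.1 Probed Momentum Power Method (PMPower)

**Overview.** The method alternates short Lanczos probes with longer momentum phases and ends with a Rayleigh–Ritz step. The integers $k$ and $m$ set the budget.

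> **Algorithm 1: PMPower**
>
> **Require:** $A$, a start vector $q_0$, integers $k\ge1$ and $m\ge3$.
>
> 1. Set $M\leftarrow km$, $x_1\leftarrow q_0$, $b_0\leftarrow0$.
> 2. For $j=1,\dots,k$:
>    - *Probe.* Run $m$ Lanczos steps from $x_j$, keeping only the tridiagonal matrix. Call its eigenvalues $\nu_{j,1}>\nu_{j,2}>\cdots$. If the Krylov space has dimension less than $m$, set $x_{k+1}\leftarrow x_j$ and go to step 3.
>    - *Tune.* Set $b_j\leftarrow\max\{b_{j-1},\nu_{j,2}\}$, $\ \beta\leftarrow b_j^2/16$, $\ B\leftarrow A-\tfrac12b_jI$.
>    - *Momentum.* Set $y_0\leftarrow x_j$, $\ y_1\leftarrow\frac12By_0$, and $y_{t+1}\leftarrow By_t-\beta y_{t-1}$ for $1\le t<M$. Set $x_{j+1}\leftarrow y_M$.
> 3. *Extract.* Run up to $M$ Lanczos steps from $x_{k+1}$ and find the top eigenvector of the tridiagonal matrix. Repeat the recurrence to assemble the top unit Ritz vector $y$.
>
> **Return** $y$.

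**Complexity.** PMPower uses at most $km+kM+2M=(k+3)M$ products. It stores $\mathcal O(1)$ vectors and $\mathcal O(M)$ scalars. Rescaling any $x_j$ does not affect the output direction.

## 4 Convergence Analysis

Throughout, $\theta_0=\theta(q_0,v_1)<\pi/2$ and $0<\epsilon\le1/4$.

### 4.1 Convergence of PMPower

**Theorem 2 (Convergence of PMPower).**

*(a) Let $q_0$ be a standard Gaussian vector, let $\delta\in(0,1)$, and let $a\ge1$ be an integer. If $km\ge(a+1)D(\Lambda,\epsilon)$, then with probability at least $1-\delta$,*
$$\sin^2\theta(y,v_1)\le72\,\epsilon^a/\delta^3.$$

*(b) Let $\eta_k=2\sqrt{\log(2k)/k}$. If $m\ge2(k+1)\lceil2/\gamma\rceil+2$, then for every $q_0$,*
$$\sin\theta(y,v_1)\le\frac{e^{8k^2}}{\cos\theta_0}\exp\big(-(1-\eta_k)\gamma k^2m\big).$$

*Remark 1.* The Chebyshev polynomial of $[0,\lambda_2]$ gives $D(\Lambda,\epsilon)\le\lceil\log(4d/\epsilon)/(2\gamma)\rceil$. With $k=1$ and constant $\delta$, the total cost is thus $\mathcal O(\sqrt{\lambda_1/\Delta}\log(d/\epsilon))$. It can be far smaller. For example, $D\le|S|$ whatever the gap.

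*Remark 2.* A Gaussian start has $\cos^{-2}\theta_0\le8d/\delta^3$ with probability at least $1-\delta$. When $\eta_k\le1/2$, part (b) therefore gives error $\epsilon$ within
$$\frac{1+3/k}{1-\eta_k}\cdot\frac{\log(8d/(\delta^3\epsilon))}{2\gamma}+\mathcal O\big(k^3(1+1/\gamma)\big)$$
products. Fix $\delta$, take $k=\lceil(\log d)^{1/4}\rceil$ and let $d\to\infty$. The count is $(1+o(1))\log(d/\epsilon)/(2\gamma)$, uniformly over $\epsilon$ and over $\lambda_2\ge\lambda_1/2$. This is half the corresponding bound for two-pass Lanczos. Optimally tuned Power+M has exponent $\operatorname{arccosh}(\lambda_1/\lambda_2)$, which is about $\gamma/\sqrt2$ for small gaps.

**Proof Sketch.** Momentum never increases another component relative to that of $v_1$, so (a) follows from a polynomial bound for the last step. For (b), each probe certifies that the iterate, after one deflation, is concentrated below or just above $b_j$. A phase then loses speed only to the extent that the next probe raises $b_j$, and these losses telescope. Appendix B contains the proof.

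### 4.2 Optimality on Every Spectrum

**Theorem 3 (Lower bound for a prescribed spectrum).** *Suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and $\mu_x\ge2$ for all $x\in S$. Then*
$$D(\Lambda,\epsilon/8)\le20\,Q_{\mathbb F}(\Lambda,\epsilon).$$
*Moreover, every $\Lambda$ satisfies $D(\Lambda,\epsilon)\le163\,Q_{\mathbb R}^{\rm set}(\Lambda,\epsilon)$.*

**Theorem 4 (PMPower matches every spectral oracle).** *Let $A$ be real symmetric or complex Hermitian PSD with spectrum $\Lambda$. Run PMPower with $k=1$ from a Gaussian start, so that it uses at most $4m$ products. It succeeds under any one of these conditions:*

1. *$m\ge160\,Q_{\mathbb C}(\Lambda,\epsilon)$;*
2. *$m\ge160\,Q_{\mathbb R}(\Lambda,\epsilon)$, and $\mu_x\ge2$ for all $x\in S$;*
3. *$m\ge1304\,Q^{\rm set}_{\mathbb R}(\Lambda,\epsilon)$.*

*Furthermore, $D(\Lambda,\epsilon)/20\le Q_{\mathbb C}(\Lambda,\epsilon)\le32\,D(\Lambda,\epsilon)$ for every $\Lambda$.*

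*Proof.* Take $a=7$ and $\delta=1/3$ in Theorem 2(a). Since $72\cdot27\cdot4^{-6}<1$, PMPower succeeds whenever $m\ge8D(\Lambda,\epsilon)$. Now apply Theorem 3 and $D(\Lambda,\epsilon)\le D(\Lambda,\epsilon/8)$. ∎

*Remark 3.* Every budget above the threshold works. Restarting with $m$ doubled thus gives an anytime method at a further factor of at most four. We do not claim a stopping certificate.

**Proof Sketch of Theorem 3.** Take $\mathbb F=\mathbb C$, and run the oracle on spectra it was not designed for, in which one eigenvalue $\xi$ has been moved up to $\lambda_1$.

*Accuracy:* The probability of finding a designated top eigenvector is a polynomial of degree at most $2T$ in $\xi$. It is at least $2/3$ at $\xi=\lambda_1$. It is at most $\epsilon$ on $S$, because the top eigenvalue is then repeated.

*Summation:* A uniform bound on $S$ could lose a factor $\log d$ in degree compared with $D$. We therefore also consider the mean squared overlap of the output with an eigenvector of eigenvalue $x$. This is polynomial in $\xi$, and its extension to the diagonal $\xi=x$ is polynomial in $x$. The overlaps sum to at most one. Weighted interpolation turns this into a polynomial whose values have bounded sum over the spectrum. Appendices C and D contain the proof.

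## 5 Conclusion

A momentum method with a constant number of vectors needs neither an unaccelerated warm-up nor a second eigengap. On Hermitian matrices, complete knowledge of the spectrum improves on it by at most a constant factor, and $D(\Lambda,\epsilon)$ gives the complexity of each spectrum up to constants. We have not proved that $Q_{\mathbb R}(\Lambda,\epsilon)=\Omega(D(\Lambda,\epsilon))$ when some non-dominant eigenvalue is simple. Over $\mathbb R$, our argument has to move two equal eigenvalues at once.

## References

- P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- C. Austin, S. Pollock, Y. Zhu. Dynamically accelerating the power iteration with momentum. arXiv:2403.09618, 2024.
- A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.
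- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- A. Casulli, D. Kressner, N. Shao. Lanczos with compression for symmetric eigenvalue problems. arXiv:2602.20948, 2026.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
- C. De Sa, B. He, I. Mitliagkas, C. Ré, P. Xu. Accelerated stochastic power iteration. *AISTATS*, 2018.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- G. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton, 2010.
- J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.
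- T. Manteuffel. Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration. *Numer. Math.*, 1978.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- B. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.
- T. Rabbani, A. Jain, A. Rajkumar, F. Huang. Practical and fast momentum-based power methods. *MSML*, 2021. arXiv:2108.09264.
- Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*, 1980.
- Y. Saad. Chebyshev acceleration techniques for solving nonsymmetric eigenvalue problems. *Math. Comp.*, 1984.
- E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

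## Appendix A Preliminaries and Facts

Write $C_n$ for the Chebyshev polynomial of the first kind. Put
$$u(x)=\frac{\Delta}{\lambda_1-x},$$
so that $0<u\le1$ on $S$.

### A.1 Lanczos Facts

We use the following standard facts (Parlett, 1998; Golub and Meurant, 2010). Let $\mathcal K_m(x)=\{P(A)x:\deg P<m\}$, where $v_1^*x\ne0$. The top Ritz vector maximizes the Rayleigh quotient on $\mathcal K_m(x)$, and it equals $P(A)x$ for a real polynomial $P$.

If $\dim\mathcal K_m(x)<m$, the space is invariant and contains $v_1$. Otherwise the Ritz values $\nu_1>\dots>\nu_m$ are distinct and satisfy $0\le\nu_i\le\lambda_i$. In that case there are weights $\omega_i>0$ such that
$$x^*F(A)x=\sum_{i=1}^m\omega_iF(\nu_i)\qquad\text{whenever }\deg F\le2m-1.\tag{1}$$

### A.2 Polynomial Bounds

**Lemma 5.** *Let $y$ be the top unit Ritz vector of $\mathcal K_M(x)$, and put $w_i=|v_i^*x|^2/|v_1^*x|^2$. For every real $P$ with $\deg P<M$ and $P(\lambda_1)\ne0$,*
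$$\sin^2\theta(y,v_1)\le\frac{\lambda_1-y^*Ay}{\Delta}\le\sum_{i\ge2}\frac{w_i}{u(\lambda_i)}\frac{P(\lambda_i)^2}{P(\lambda_1)^2}.$$

*Proof.* The first inequality follows from $\lambda_1-y^*Ay=\sum_{i\ge2}(\lambda_1-\lambda_i)|v_i^*y|^2$. For the second, compare $y$ with $P(A)x$ and use $\|P(A)x\|\ge|P(\lambda_1)v_1^*x|$. ∎

The next lemma lets us cancel the factor $1/u$.

**Lemma 6 (Damping).** *Suppose that $\deg p\le n$, $p(\lambda_1)=1$ and $|p|\le1/2$ on $S$. Then there is a real polynomial $r$ of degree at most $n-1$ such that*
$$r(\lambda_1)\ge\tfrac12,\qquad\tfrac12u\le r\le\tfrac32u\quad\text{on }S.$$
*In particular, $\hat r=r/r(\lambda_1)$ satisfies $\hat r(\lambda_1)=1$ and $0<\hat r\le3u$ on $S$.*

*Proof.* Put $t=\lambda_1-x$ and factor $p=\prod_j(1-\zeta_jt)$ with $\zeta_j\in\mathbb C$. Replace each $\zeta_j$ by the nearest point of the segment $[0,1/\Delta]$. For $x\in S$ this segment contains $1/t$, so $|1-\zeta_jt|=t|1/t-\zeta_j|$ does not increase. The new polynomial, still called $p$, therefore satisfies the hypotheses.

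Set $r=\Delta(1-p)/t$. The bounds on $S$ are immediate, and
$$r(\lambda_1)=\sum_j\Delta\zeta_j\ge1-\prod_j(1-\Delta\zeta_j)=1-p(\lambda_2)\ge\tfrac12.\qquad∎$$

## Appendix B Proof of Theorem 2

Each completed probe has $0<b_j\le\lambda_2$, because $m\ge3$. The momentum recurrence gives $y_t=(b_j/4)^tC_t(2A/b_j-I)x_j$. After rescaling, we may therefore assume that $v_1^*x_j=1$ and
$$x_{j+1}=f_j(A)x_j,\qquad f_j(x)=\frac{C_M(2x/b_j-1)}{C_M(2\lambda_1/b_j-1)}.$$
Since $|f_j|\le1$ on $[0,\lambda_1]$, the weights $w_i^{(j)}=|v_i^*x_j|^2$ are nonincreasing in $j$.

If $\dim\mathcal K_m(x_j)<m$ for some $j\le k+1$, the output is exact. Assume from now on that this does not happen.

### B.1 Part (a)

Let $p$ attain $D=D(\Lambda,\epsilon)$. Then $|p|\le1/2$ on $S$, so Lemma 6 supplies $\hat r$ of degree less than $D$. Apply Lemma 5 with $P=p^a\hat r$. Writing $g_i=v_i^*q_0$, we obtain
$$\sin^2\theta(y,v_1)\le\frac9{|g_1|^2}\sum_{i\ge2}|g_i|^2p(\lambda_i)^{2a}.$$
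The sum has mean at most $\epsilon^a$, so it exceeds $2\epsilon^a/\delta$ with probability at most $\delta/2$. Also $\Pr(|g_1|\le\delta/2)\le\delta/2$. This proves (a).

### B.2 Part (b)

For the analysis, define $\nu_{k+1,1}$ and $b_{k+1}$ by one more probe, started at $x_{k+1}$. Let
$$\psi(t)=\operatorname{arccosh}(2e^t-1),\qquad t_j=\log(\lambda_1/b_j),\qquad t_*=\log(\lambda_1/\lambda_2).$$
Then $t_1\ge\dots\ge t_{k+1}\ge t_*$ and $\psi(t_*)=\gamma$. For $x\ge b$ we have $C_n(2x/b-1)=\cosh(n\psi(\log(x/b)))$.

Since $\psi(0)=0$ and $\psi'(t)=(1-e^{-t})^{-1/2}$, the function $\psi$ is increasing, concave and subadditive. Since $\sqrt t\,\psi'(t)$ is increasing, so is $\psi(t)/\sqrt t$.

*Step 1: deflation factors.* Put $n_0=\lceil2/\gamma\rceil$. The polynomial $C_{n_0}(2x/\lambda_2-1)/\cosh(n_0\gamma)$ satisfies the hypotheses of Lemma 6. Let $r$ be the resulting polynomial, and define
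$$e_j=\lambda_1-\nu_{j,1},\qquad\phi_j(x)=\frac{(\nu_{j,1}-x)\,r(x)}{\max\{\Delta,e_j\}}.$$
On $S$ we have $|\nu_{j,1}-x|\le\max\{\lambda_1-x,e_j\}$, and hence $|\phi_j|\le3/2$. Lemma 6 also gives
$$\phi_j(\lambda_1)\ge\tfrac12\min\{1,e_j/\Delta\},\qquad\phi_j\ge\tfrac14\text{ on }S\ \text{ if }e_j<\Delta/2.\tag{2}$$
Let $z_j=(\phi_1\cdots\phi_j)(A)x_j$ and $\Phi_j=\|(I-v_1v_1^*)z_j\|$. Then $\Phi_1\le\frac32\tan\theta_0$.

*Step 2: what a probe certifies.* Put $\ell=\lceil m/2\rceil$. The hypothesis on $m$ gives $\ell+(k+1)n_0\le m-1$. The factor $\phi_j$ vanishes at $\nu_{j,1}$, and the other Ritz values of probe $j$ lie in $[0,b_j]$. Applying (1) to both squared norms gives
$$\|C_\ell(2A/b_j-I)z_j\|\le\|z_j\|.\tag{3}$$
Define $\tau$ by $\psi(\tau)=1/\ell$. Since $1/\ell<\gamma$, we have $b_je^\tau<\lambda_1$. Above $b_je^\tau$, the polynomial in (3) exceeds $\cosh1>\sqrt2$. Let $\Pi_j$ be the spectral projector of $A$ onto $[0,b_je^\tau]$. It follows that
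$$\|z_j\|\le\sqrt2\,\|\Pi_jz_j\|\le\sqrt2\,\Phi_j.\tag{4}$$

*Step 3: progress in one phase.* Let $\rho_j=\psi(t_j-t_{j+1})/\psi(t_j)\in[0,1]$. On $[0,b_{j+1}e^\tau]$, subadditivity and $M/\ell\le2k$ give
$$|f_j|\le\frac{\cosh(M\psi(t_j-t_{j+1}+\tau))}{\cosh(M\psi(t_j))}\le2e^{2k}e^{-M\gamma(1-\rho_j)}.$$
Since $z_{j+1}=\phi_{j+1}(A)f_j(A)z_j$, inequality (4) yields
$$\Phi_{j+1}\le\sqrt2\,\|\Pi_{j+1}z_{j+1}\|\le5e^{2k}e^{-M\gamma(1-\rho_j)}\Phi_j.\tag{5}$$

*Step 4: extraction.* Let $P=r\prod_{j:\,e_j\ge\Delta/2}\phi_j$, where $j$ ranges over $1,\dots,k+1$. Its degree is less than $(k+2)n_0\le M$. By (2),
$$|P(x)/P(\lambda_1)|\le3\cdot4^{k+1}u(x)\,|\phi_1(x)\cdots\phi_{k+1}(x)|\qquad(x\in S).$$
Lemma 5 gives $\sin\theta(y,v_1)\le3\cdot4^{k+1}\Phi_{k+1}$. Using (5) and $18\cdot20^k\le e^{6k^2}$, we get
$$\sin\theta(y,v_1)\le e^{8k^2}\tan\theta_0\,\exp\Big(-M\gamma\Big(k-\sum_{j\le k}\rho_j\Big)\Big).\tag{6}$$

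*Case 1: $\psi(t_1)\le4k^2\gamma$.* Monotonicity of $\psi(t)/\sqrt t$ gives $t_1/t_*\le16k^4$. It also gives
$$\rho_j^2\le1-t_{j+1}/t_j\le\log(t_j/t_{j+1}).$$
By Cauchy–Schwarz, $\sum_j\rho_j\le\sqrt{k\log(16k^4)}=k\eta_k$. Now (6) proves (b).

*Case 2: $\psi(t_1)>4k^2\gamma$.* Keep only the $v_1$ component on the left of (3), with $j=1$. Together with (2) and (4), this gives
$$\min\{1,e_1/\Delta\}\le\frac{3\sqrt2\tan\theta_0}{\cosh(\ell\psi(t_1))}\le9\tan\theta_0\,e^{-2\gamma k^2m}.$$
We claim that $\sin^2\theta(y,v_1)\le2\min\{1,e_1/\Delta\}$. This is trivial if $e_1\ge\Delta/2$. Otherwise let $\tilde y=P(A)x_1$ be the top unit Ritz vector of the first probe. By Lemma 5, $\cos^2\theta(\tilde y,v_1)\ge1/2$. Apply Lemma 5 to $x_{k+1}$ with this same $P$. Since the weights are nonincreasing,
$$\sin^2\theta(y,v_1)\le\sum_{i\ge2}\frac{w_i^{(1)}}{u(\lambda_i)}\frac{P(\lambda_i)^2}{P(\lambda_1)^2}=\frac{e_1}{\Delta\cos^2\theta(\tilde y,v_1)}\le\frac{2e_1}\Delta.$$
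This proves the claim. As $2\tan\theta_0\le\cos^{-2}\theta_0$, we obtain $\sin\theta(y,v_1)\le3e^{-\gamma k^2m}/\cos\theta_0$, which implies (b). ∎

## Appendix C Linear Relations Between Spectra

A *$T$-product statistic* is a bounded real Borel function of the answers to $T$ adaptive products and a random seed. Put $s=1$ if $\mathbb F=\mathbb C$ and $s=2$ if $\mathbb F=\mathbb R$.

**Lemma 7.** *Let $\sigma$ be a finite signed measure on Hermitian $N\times N$ matrices over $\mathbb F$. Suppose that $\int e^{\mathrm i\operatorname{tr}(AY)}d\sigma(A)=0$ for every Hermitian $Y$ of rank at most $2T$. Then every $T$-product statistic has $\sigma$-integral zero.*

*Proof.* Fix the seed. Let $V\in\mathbb F^{N\times T}$. Every real linear functional of $AV$ has the form $\operatorname{tr}(AY)$ with $Y=VW^*+WV^*$, and such a $Y$ has rank at most $2T$. By Fourier uniqueness, the image of $\sigma$ under $A\mapsto AV$ is zero.

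Suppose first that the queries take countably many values. For each possible query matrix $V$, the event that the algorithm asks exactly $V$ is determined by $AV$. On that event the statistic is also determined by $AV$. Each event therefore contributes zero, and we sum over $V$.

Suppose next that the query maps and the final function are continuous. Round each query to a grid of mesh $2^{-j}$. For every $A$, induction on the queries shows that the rounded run converges to the original run as $j\to\infty$. Dominated convergence gives the claim.

In general, fix $\eta>0$. Equip the domain of each query map, and of the final function, with the image of $|\sigma|$ under the original run. By the theorems of Lusin and Tietze, each map agrees with a continuous map outside a set of measure $\eta$. The replacement for the final function can be chosen with the same bound. The two runs then coincide outside a set of $|\sigma|$-measure at most $(T+1)\eta$. Let $\eta\to0$. ∎

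For a list $\Gamma=(a_1,\dots,a_N)$, let $\mathbb E_\Gamma$ denote expectation over the seed and over $A=U\operatorname{diag}(\Gamma)U^*$. Here $U$ is Haar distributed on the unitary or orthogonal group. For a value $x$ in $\Gamma$, let $U_x$ be a column of $U$ with eigenvalue $x$. The joint law of $(A,U_x)$ does not depend on which such column is used. For small Hermitian $Y$, define
$$Z_\Gamma(Y)=\prod_{i=1}^N\det(I-a_iY)^{-1/s}.$$

**Lemma 8 (Transfer).** *Let $\Gamma_\alpha$ be finitely many lists of length $N$, and let $c_\alpha\in\mathbb R$.*

*(i) Let $n=2T\le N$. Suppose that $\sum_\alpha c_\alpha Z_{\Gamma_\alpha}(Y)=0$ for all small Hermitian $n\times n$ matrices $Y$. Then $\sum_\alpha c_\alpha\mathbb E_{\Gamma_\alpha}\varphi=0$ for every $T$-product statistic $\varphi$.*

*(ii) Let $n=2T+1\le N$, and let $x_\alpha$ be a value in $\Gamma_\alpha$. Suppose that $\sum_\alpha c_\alpha Z_{\Gamma_\alpha}(Y)(I-x_\alpha Y)^{-1}=0$ for all small Hermitian $n\times n$ matrices $Y$. Then the output $y$ of every $T$-product algorithm satisfies*
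$$\sum_\alpha c_\alpha\mathbb E_{\Gamma_\alpha}|y^*U_{x_\alpha}|^2=0.$$

*Proof.* We prove (ii). Let $X\in\mathbb F^{n\times N}$ have independent standard Gaussian entries, scaled so that $\mathbb E|X_{ij}|^2=1/s$. Put $B_\alpha=X\operatorname{diag}(\Gamma_\alpha)X^*$, and let $g_\alpha$ be the column of $X$ belonging to $x_\alpha$. Gaussian integration, one column at a time, gives
$$\mathbb E\big[e^{\operatorname{tr}(B_\alpha Y)}g_\alpha g_\alpha^*\big]=\tfrac1sZ_{\Gamma_\alpha}(Y)(I-x_\alpha Y)^{-1}.$$
Differentiating the hypothesis at $Y=0$ shows that
$$\sum_\alpha c_\alpha\mathbb E\big[B_\alpha^{\otimes j}\otimes g_\alpha g_\alpha^*\big]=0\qquad(j\ge0).\tag{7}$$

Write $X=LO$ with $L=(XX^*)^{1/2}$. Almost surely $L$ is positive definite. By right invariance of $X$, the matrix $O$ is independent of $L$ and is distributed as the first $n$ rows of $U$. Let $o_\alpha$ be its column belonging to $x_\alpha$, and put
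$$\Theta=\sum_\alpha c_\alpha\mathbb E\big[(O\operatorname{diag}(\Gamma_\alpha)O^*)^{\otimes j}\otimes o_\alpha o_\alpha^*\big],\qquad K=L^{\otimes(j+1)}.$$
Equation (7) says that $\mathbb E[K\Theta K]=0$. Since $\Theta$ is Hermitian,
$$0=\mathbb E\operatorname{tr}(\Theta K\Theta K)=\mathbb E\|K^{1/2}\Theta K^{1/2}\|_F^2.$$
Hence $\Theta=0$.

Now take a Hermitian $N\times N$ matrix $Y$ of rank at most $2T$, and any $z\in\mathbb F^N$. The vector $z$ and the range of $Y$ lie in a common subspace of dimension $n$. By Haar invariance, we may take it to be the span of the first $n$ coordinates. The identities $\Theta=0$ then give
$$\sum_\alpha c_\alpha\mathbb E_{\Gamma_\alpha}\big[(\operatorname{tr}AY)^j\,|z^*U_{x_\alpha}|^2\big]=0\qquad(j\ge0).$$
All the variables are bounded, so we may sum the exponential series. The matrices $zz^*$ span the Hermitian matrices. Thus, for every Hermitian $E$, the signed measure
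$$\sigma_E(\cdot)=\sum_\alpha c_\alpha\mathbb E_{\Gamma_\alpha}\big[U_{x_\alpha}^*EU_{x_\alpha}\,\mathbf 1\{A\in\cdot\}\big]$$
satisfies the hypothesis of Lemma 7.

Expand $yy^*=\sum_b\varphi_bE_b$ in a fixed real basis of the Hermitian matrices. Each $\varphi_b$ is a $T$-product statistic. Summing $\int\varphi_b\,d\sigma_{E_b}=0$ over $b$ proves (ii).

For (i), start from $\mathbb Ee^{\operatorname{tr}(B_\alpha Y)}=Z_{\Gamma_\alpha}(Y)$. Repeat the argument without the last tensor factor and without $z$. A subspace of dimension $2T$ then suffices. ∎

## Appendix D Proof of Theorem 3

We use one elementary fact. If $v$ is uniform on the unit sphere of an $\mathbb F$-subspace of dimension at least $s+1$, and $y$ is a fixed unit vector, then
$$\Pr\big(\sin^2\theta(y,v)\le\epsilon\big)\le\epsilon.\tag{8}$$
The probability is largest when the dimension is $s+1$ and $y$ lies in the subspace. In $\mathbb C^2$, the variable $|y^*v|^2$ is then uniform on $[0,1]$. In $\mathbb R^3$, the same holds for $|y^*v|$.

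### D.1 A Prescribed Spectrum

Assume that $\mu_x\ge s$ for all $x\in S$. Fix a successful algorithm with $T=Q_{\mathbb F}(\Lambda,\epsilon)$. By (8), $T\ge1$. Extend the algorithm so that it returns a unit vector after $T$ products on every Hermitian input.

If $|S|\le2T+1$, a polynomial vanishing on $S$ proves the claim. So assume that $|S|\ge2T+2$. In particular $d\ge2T+3$.

For $\xi\in S$, let $\Lambda^\xi$ be the list obtained from $\Lambda$ by replacing $s$ copies of $\xi$ with $\lambda_1$. Put $\Lambda^{\lambda_1}=\Lambda$ and $S^+=S\cup\{\lambda_1\}$. Then
$$Z_{\Lambda^\xi}(Y)=\det(I-\xi Y)\cdot\frac{Z_\Lambda(Y)}{\det(I-\lambda_1Y)}\qquad(\xi\in S^+).\tag{9}$$
The last fraction does not depend on $\xi$.

*Step 1: a uniformly small polynomial.* Let $v$ be the first column of $U$, which has eigenvalue $\lambda_1$ in every $\Lambda^\xi$. Define
$$h(\xi)=\Pr\nolimits_{\Lambda^\xi}\big(\sin^2\theta(y,v)\le\epsilon\big).$$
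Then $h(\lambda_1)\ge2/3$. For $\xi\in S$, condition on $A$ and the seed. The vector $v$ is then uniform in an eigenspace of dimension $s+1$, so $0\le h(\xi)\le\epsilon$ by (8).

Now condition on $v$ instead. Its law does not depend on $\xi$. The restriction of $A$ to $v^\perp$ is Haar rotated, and its spectrum is $\Lambda^\xi$ with one $\lambda_1$ deleted. A product with $A$ costs one product with this restriction. The indicator of the event defining $h$ is thus a $T$-product statistic of the restriction.

Suppose that $\sum_{\xi\in S^+}c_\xi\xi^j=0$ for $0\le j\le2T$. For $Y$ of size $2T$, the polynomial $\det(I-\xi Y)$ has degree at most $2T$ in $\xi$. Deleting one $\lambda_1$ changes only the common factor in (9). Lemma 8(i), averaged over $v$, therefore gives $\sum_\xi c_\xi h(\xi)=0$.

It follows that $h$ agrees on $S^+$ with a polynomial of degree at most $2T$. Subtracting $\epsilon/2$ and normalizing, we get a polynomial $\hat h$ with
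$$\deg\hat h\le2T,\qquad\hat h(\lambda_1)=1,\qquad|\hat h|\le\frac{\epsilon/2}{2/3-1/8}\le\epsilon\ \text{ on }S.\tag{10}$$
Lemma 6 supplies $\hat r$ of degree at most $2T-1$, with $\hat r(\lambda_1)=1$ and $0<\hat r\le3u$ on $S$.

*Step 2: overlap polynomials.* Put $n=2T+1$. For real $\xi$ and $x$, consider the matrix-valued rational function
$$F_{\xi,x}(Y)=\det(I-\xi Y)(I-xY)^{-1}$$
of a Hermitian $n\times n$ matrix $Y$. Call the pair $(\xi,x)$ *admissible* if $\xi\in S^+$ and $x\in S\setminus\{\xi\}$, or if $\xi=x=\lambda_1$.

By (9) and Lemma 8(ii), the assignment
$$F_{\xi,x}\longmapsto\mathbb E_{\Lambda^\xi}|y^*U_x|^2\qquad((\xi,x)\text{ admissible})$$
respects every real linear relation. It therefore extends to a real linear functional $\mathcal L$ on the span of all the $F_{\xi,x}$. Fix one extension, and define
$$P_x(\xi)=\mu_x\mathcal L(F_{\xi,x})\quad(x\in S),\qquad G(x)=\mathcal L(F_{x,x})\quad(x\in\mathbb R).$$
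Each $P_x$ is a polynomial of degree at most $n$. Since $F_{x,x}=\operatorname{adj}(I-xY)$, the function $G$ is a polynomial of degree at most $n-1$. By construction,
$$P_x(x)=\mu_xG(x),\qquad G(\lambda_1)=\mathbb E_\Lambda|y^*v_1|^2\ge\tfrac23(1-\epsilon)\ge\tfrac12.\tag{11}$$
The squared overlaps of $y$ with the columns of $U$ sum to one. Hence, for every $\xi\in S^+$,
$$P_x(\xi)\ge0\ \text{ for }x\in S\setminus\{\xi\},\qquad\sum_{x\in S\setminus\{\xi\}}P_x(\xi)\le1.\tag{12}$$

*Step 3: removing large diagonal values.* Let $\mathcal E=\{x\in S:|P_x(x)|\ge4\}$. Consider the linear system
$$\sum_{x\in\mathcal E}a_xP_x(\xi)=1\qquad(\xi\in\mathcal E).$$
By (12), it is strictly diagonally dominant, so it has a solution. The row of a largest $|a_x|$ gives $4\|a\|_\infty\le1+\|a\|_\infty$, and thus $\|a\|_\infty\le1/3$.

Put $\kappa=1-\sum_{x\in\mathcal E}a_xP_x$, with $\kappa=1$ if $\mathcal E$ is empty. By (12) again,
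$$\deg\kappa\le n,\qquad\kappa=0\text{ on }\mathcal E,\qquad\tfrac23\le\kappa\le\tfrac43\text{ on }S^+\setminus\mathcal E.\tag{13}$$

*Step 4: weighted interpolation.* Choose nodes $\xi_0>\dots>\xi_n$ in $S$ that maximize
$$\prod_{i<j}|\xi_i-\xi_j|\prod_ju(\xi_j).$$
Let $l_0,\dots,l_n$ be their Lagrange polynomials, and put $W=\sum_ju(\xi_j)$. Replacing $\xi_j$ by $x\in S$ cannot increase the product, so
$$|l_j(x)|\,u(x)\le u(\xi_j)\qquad(x\in S).\tag{14}$$
If $x\in S$ is not a node, interpolate $P_x$ at the nodes. By (11), (12) and (14),
$$\mu_x|G(x)|u(x)=|P_x(x)|u(x)\le\sum_ju(\xi_j)P_x(\xi_j).$$
By (12), the sum of these terms over all non-nodes is at most $W$. The nodes outside $\mathcal E$ contribute at most $4W$. With (13), this gives
$$\sum_{x\in S}\mu_x|G(x)\kappa(x)|\,u(x)\le\tfrac{20}3W.\tag{15}$$

The number $W$ may be large, but then $l_0$ is large at $\lambda_1$. Indeed, $\lambda_1-\xi_0\ge\Delta$, so
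$$l_0(\lambda_1)=\prod_{j\ge1}\Big(1+\frac{\lambda_1-\xi_0}{\xi_0-\xi_j}\Big)\ge1+\sum_{j\ge1}u(\xi_j)\ge W.\tag{16}$$

*Step 5: the final polynomial.* Define
$$R=\frac{G\,\kappa\,l_0\,\hat r^2}{G(\lambda_1)\kappa(\lambda_1)l_0(\lambda_1)}.$$
Then $R(\lambda_1)=1$, and
$$\deg R\le2T+2(2T+1)+2(2T-1)=10T.$$
By (11), (13) and (16), the denominator is at least $W/3$. By (14), $|l_0|\hat r^2\le9u$ on $S$. So (15) gives
$$\sum_{x\in S}\mu_x|R(x)|\le\frac3W\cdot9\cdot\frac{20W}3=180.$$
Finally let $p=R\,\hat h^5$. It has degree at most $20T$ and $p(\lambda_1)=1$. By (10),
$$\sum_{i\ge2}p(\lambda_i)^2\le180^2\epsilon^{10}\le\frac{180^2}{4^9}\,\epsilon\le\frac\epsilon8.$$
Hence $D(\Lambda,\epsilon/8)\le20T$. ∎

### D.2 Real Matrices with Unknown Multiplicities

Let $T=Q^{\rm set}_{\mathbb R}(\Lambda,\epsilon)$. By (8), $T\ge1$. If $d-1\le160T+3$, then $D(\Lambda,\epsilon)\le|S|\le163T$. So assume that $d-1\ge160T+4$.

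By Carathéodory's theorem for cones, there are at most $40T+1$ points $x\in S$, with weights $\omega_x>0$, such that
$$\sum_x\omega_xf(x)=\sum_{i\ge2}f(\lambda_i)\qquad\text{whenever }\deg f\le40T.$$
In particular $\sum_x\omega_x=d-1$. Give each of these points the multiplicity $\lfloor\omega_x/2\rfloor+2$. The total is at most $(d-1)/2+80T+2\le d-1$. Increase one multiplicity until the total equals $d-1$, and add one copy of $\lambda_1$. Call the resulting list $\Lambda^\circ$.

Every non-dominant eigenvalue of $\Lambda^\circ$ is repeated, and $Q_{\mathbb R}(\Lambda^\circ,\epsilon)\le T$. Section D.1 gives a polynomial $p$ of degree at most $20T$ with $p(\lambda_1)=1$ and $\sum_x(\omega_x/2)p(x)^2\le\epsilon/8$. Taking $f=p^2$, we obtain $\sum_{i\ge2}p(\lambda_i)^2\le\epsilon/4$. Hence $D(\Lambda,\epsilon)\le20T$, which completes the proof. ∎
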